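# The Label Complexity of Active Collaborative Permutation Learning

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how many pairwise comparisons are needed to learn the rankings of $n$ users over $m$ items, when the rankings come from an unknown score matrix of rank $d$ and no features are given. The scores have unit margin and magnitude at most $W$, and are otherwise arbitrary. For $d\ge3$ and $W\ge m^3$, the optimal number of adaptive queries for mean Kendall-tau error $\epsilon$ is
$$\tilde\Theta\big(\min\{nm,\ m+n/\sqrt\epsilon+1/\epsilon\}\big),$$
where the tilde hides a polynomial in $d$ and $\log(nmW/\epsilon)$. Non-adaptive sampling needs $\tilde\Theta(\min\{nm^2,(n+m)/\epsilon\})$ queries. In this worst-case model, these bounds answer the two theoretical questions of Wang, Srebro and Evans: the gap between active and uniform sampling, and the cost of exact recovery. Our general algorithm takes exponential time. A second algorithm attains the same rate in polynomial time when $n+m$ is large compared with a rank-dependent power of $1/\epsilon$.

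**Categories and Subject Descriptors:** I.2.6 [Artificial Intelligence]: Learning

**General Terms:** Theory, Algorithms

**Keywords:** Collaborative Ranking; Active Learning; Query Complexity

## 1. INTRODUCTION

Learning one person's ranking of $m$ items takes on the order of $m$ comparisons, even approximately. A survey of $n$ people can rarely afford this for every respondent. If tastes are governed by a few item features, one may hope to ask each person far less. But the features are usually unknown and must be learned from the same answers.

Wang, Srebro and Evans [18] formulated this problem as *collaborative permutation learning*. They proved guarantees for uniformly sampled comparisons, and observed in experiments that adaptive queries do much better. They left open how large the advantage is, and what exact recovery costs.

More formally, let $\mathcal X(d,W)$ be the set of real $n\times m$ matrices of rank at most $d$ with
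$$|X_{ia}|\le W,\qquad |X_{ia}-X_{ib}|\ge1\quad(a\ne b).$$
This is the realizable model of [18], with the bound on the entries made explicit. A query $(i,a,b)$ returns $y(i,a,b)=\operatorname{sgn}(X_{ia}-X_{ib})$. The learner outputs a permutation for each user. Its mean Kendall-tau distance (MKTD) is the fraction of the $n\binom m2$ comparisons that it gets wrong.

Let $Q(\epsilon)$ be the least number of adaptive queries that gives MKTD at most $\epsilon$ with probability $2/3$ for every $X\in\mathcal X(d,W)$. Let $Q_{\rm na}(\epsilon)$ be the same quantity for non-adaptive queries. For $d\ge3$ and $W\ge m^3$ we prove
$$Q(\epsilon)=\tilde\Theta\Big(\min\Big\{nm,\ m+\frac n{\sqrt\epsilon}+\frac1\epsilon\Big\}\Big),\qquad Q_{\rm na}(\epsilon)=\tilde\Theta\Big(\min\Big\{nm^2,\ \frac{n+m}\epsilon\Big\}\Big).$$

Adaptivity thus treats the two sides differently. The cost of an item falls from $1/\epsilon$ to a polylogarithm, while the cost of a user falls only to $1/\sqrt\epsilon$. The user term is necessary even with known features, so learning the features adds only $\tilde O(m+1/\epsilon)$ queries to the worst-case cost. For example, when $m=1/\epsilon=n^2$, uniform sampling needs about $m^2$ queries and separate sorting about $m^{3/2}$, while we use $\tilde O(m)$.

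The main difficulty is that the features need not be identifiable, even approximately. Moreover, a rank-one change can move any single item in a single ranking, so one cannot wait until all consistent matrices agree on an answer. Instead, we repeatedly halve the set of undecided comparisons. We show that the exact vectors of a small set of users and items would suffice for one halving. We enumerate the possible values of these vectors, and use a random sample to select values that work.

Sections 3 and 4 develop the tools, and Section 5 gives the algorithm. Section 6 proves the upper and lower bounds, and shows that some dependence on $W$ is necessary. Section 7 gives the efficient algorithm.

**Notation.** Write $[n]=\{1,\dots,n\}$, and let $\pi_i(a)$ be the position of item $a$ for user $i$. We assume $W\ge1$ and $0<\epsilon<1$, and put
$$\Lambda=\lceil C_0d^2\log(2nmdW/\epsilon)\rceil,\qquad \gamma=\epsilon/\Lambda^3,\qquad \tau=\sqrt\gamma,$$
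where $C_0$ is a large absolute constant. Then $e^{-\Lambda}$ is small enough for every union bound below.

## 2. RELATED WORK

*Collaborative ranking from random comparisons.* The analysis in [18] gives a sample size proportional to $(n+m)/\epsilon^2$, with polynomial dependence on the scale of the scores. Later work studies convex estimators under stochastic response models [16, 17], and ranking recovery under incoherence and conditioning assumptions [14]. For arbitrary rank-$d$ matrices, counting sign patterns [19] shows that $O(d(n+m)\log(nm)/\epsilon)$ random comparisons suffice. The smaller of this and $O(nm\log m)$ is the best earlier worst-case bound we know for our model, adaptive or not.

*Active learning for ranking.* Ailon [1] treats a single unrestricted ranking. Jamieson and Nowak [9] treat a single ranking with known features, on average over rankings; see Bodini [5] for a correction to their analysis. Our parabola constructions descend from their worst-case example and from Dasgupta's example for halfspaces [7]. Alon, Moran and Moran [2] study geometric rankings when counterexamples are supplied to the learner.

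*Inference from comparisons.* The closest technique is the inference dimension of Kane, Lovett, Moran and Zhang [11], developed further in [10]. It shows that comparisons classify *known* points of bounded precision with few queries. Our coarse rounds solve a version of this problem in which the points are unknown and shared by many classifiers. Adaptive matrix completion [13] also has unknown factors, but observes numerical entries.

*Other borrowed ideas.* We use the halving algorithm [15] with sampled counterexamples [3], binary search as a test of sortedness [8], and barycentric spanners [4]. The sampling argument in Lemma 1(b) follows the pattern of [6, 11]. Active learning through predictors that may abstain appears in [20]. Covering an unknown error set by a set with a short description is in the spirit of the container method [12].

## 3. BACKGROUND: LOW-RANK SCORES OF BOUNDED RANGE

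We first pass to integer factors. Choose a basis of maximum volume among the rows of $X$. By Cramer's rule, $X_{ia}=\langle\bar u_i,\bar v_a\rangle$ with $\|\bar u_i\|_\infty\le1$ and $\|\bar v_a\|_\infty\le W$. Multiply all these vectors by $t=4dW$ and round them to integer vectors $u_i,v_a$. Then
$$|\langle u_i,v_a\rangle-t^2X_{ia}|\le d(t/2+tW/2+1/4)<t^2/2,$$
so no comparison changes.

From now on, in the upper bounds, $X_{ia}=\langle u_i,v_a\rangle$. All vectors lie in $\mathcal Z=\{-K,\dots,K\}^d$, where $K=\lceil4dW^2\rceil$, and $|\mathcal Z|\le2^\Lambda$. With $M=2dK^2+2$, all inner products of vectors in $\mathcal Z$ lie in $(-M/2,M/2)$.

Say that $z$ is *covered* by $z_1,\dots,z_k$ if $z=\sum_jc_jz_j$ with $\sum_j|c_j|\le2d$. The zero vector is always covered.

**LEMMA 1.** *Let $z_1,z_2,\dots$ have the form $u/g$ with $u\in\mathcal Z$ and $1\le g\le M$.*

*(a) At most $\Lambda$ terms are not covered by their predecessors.*

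*(b) If the terms are i.i.d., then $z_{k+1}$ is covered by $z_1,\dots,z_k$ with probability at least $1-\Lambda/k$.*

**Proof.** Track the maximum volume of a basis chosen from the terms so far. It lies in $[M^{-d},M^d]$, since independent integer vectors have Gram determinant at least one. An uncovered term either raises the dimension, or has a coefficient of magnitude above 2 in a maximum-volume basis. In the second case the maximum volume at least doubles. Hence at most $d+2d^2\log_2M\le\Lambda$ terms are uncovered.

For (b), the probability that the $j$th term is uncovered is non-increasing in $j$, and these probabilities sum to at most $\Lambda$. ∎

Say that an interval $I$ is *close* to a point $x$ if $\operatorname{dist}(x,I)\le12d^2|I|$.

**LEMMA 2.** *Among disjoint open subintervals of $(-M/2,M/2)$ of length at least one, at most $\Lambda$ are close to any given $x\in(-M/2,M/2)$.*

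**Proof.** At most one contains $x$. Let $x_1<x_2<\cdots$ be the distances from $x$ to the close intervals on one side. Then $x_2\ge1$ and $x_{j+1}\ge(1+1/(12d^2))x_j$. So there are $O(d^2\log M)$ of them. ∎

For each user, the scores of a set $R$ of items cut $(-M/2,M/2)$ into open *gaps*. Call $R$ an *$\ell$-net* if every gap of every user contains at most $\ell$ items. A uniform sample of $\lceil\Lambda m/\ell\rceil$ items, drawn with replacement, is an $\ell$-net except with probability $nme^{-\Lambda}$. This also holds for $\ell<1$.

## 4. MEASUREMENTS AND PREDICTIONS

### 4.1 Measurements and guesses

Fix a reference set $R$ of items. Give each user a binary tree of depth at most $\Lambda$, with internal nodes labelled by items of $R$. The *search* for $a$ compares $a$ with the current label and moves left or right. It stops at a leaf or at a node labelled $a$.

For $a\notin R$, the true answers lead to a leaf and confine $X_{ia}$ to an open interval $I_{ia}$. Its endpoints are scores of items of $R$, or $\pm M/2$. Different leaves of one tree give disjoint intervals, even if the labels are not in sorted order. Put $g_{ia}=|I_{ia}|$ and $z_{ia}=u_i/g_{ia}$. For $a\in R$, put $g_{ia}=0$.

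To *measure* an entry $(i,a)$ with $a\notin R$ is to run its search with real queries. A *guess* $F$ assigns vectors in $\mathcal Z$ to the items of $R$ and to a specified set of users, which includes all measured users. For $a\in R$, let $V_a^F$ contain only the guessed vector of $a$. For $a\notin R$, let $V_a^F$ consist of all $v\in\mathcal Z$ that, under $F$, reproduce the answers in all measurements of $a$. The *true guess* $F^*$ assigns the true vectors.

Call $(i,a)$ *tight* if $a\in R$, or if $z_{ia}$ is covered by the vectors $z_{ja}$ of the measured entries $(j,a)$. Always $v_a\in V_a^{F^*}$. Every $v\in V_a^{F^*}$ satisfies $|\langle z_{ja},v-v_a\rangle|\le1$ for measured $(j,a)$. Therefore
$$(i,a)\text{ tight},\ v\in V_a^{F^*}\quad\Longrightarrow\quad|\langle u_i,v-v_a\rangle|\le2d\,g_{ia}.\tag{1}$$

### 4.2 Predicting searches

Consider all configurations in $\mathcal Z^{n+m}$ that have no ties within a row and agree with the answers so far. Let $\hat y$ be their majority vote, with voting ties broken antisymmetrically. For each user, $\hat y$ is a tournament on the items.

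The procedure $\mathrm{Check}(\delta)$ takes a rule that turns $\hat y$ into a distribution over lists of at most $2\Lambda$ comparisons. It computes $\hat y$, draws $\lceil\Lambda/\delta\rceil$ lists, and queries them. If an answer contradicts $\hat y$, it restarts. Otherwise it returns $\hat y$.

Each restart removes at least half of the configurations. So there are at most $\Lambda(n+m)$ restarts *over all calls together*. Call the result *valid* if $\hat y$ is correct on a whole random list with probability at least $1-\delta$. Each attempt returns an invalid result with probability at most $e^{-\Lambda}$.

**LEMMA 3.** *For any $\hat y$ and $0<\ell\le m$, there are a set $R$ with $|R|\le\Lambda^2m/\ell$ and trees as above, such that at most $\ell$ items reach each leaf when the searches are answered by $\hat y$.*

**Proof.** In a tournament on $s$ vertices, at most $s/4$ vertices have out-degree above $7s/8$. This follows by averaging the in-degrees among those vertices. The same holds with the directions reversed. So at least $s/2$ vertices are *balanced*: they split the others into two parts of size at most $7s/8$.

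Grow all trees one level at a time. At each level, at most $nm$ leaves hold more than $\ell$ items, and each has more than $\ell/2$ balanced items. By a union bound, some set of $\lceil(2m/\ell)\ln(2nm)\rceil$ items contains a balanced item of each such leaf. Add this set to $R$ and split those leaves. The process ends after $O(\log m)$ levels. ∎

## 5. ACTIVE LEARNING STRATEGY

A *round* receives a nonempty set $A$ of undecided triples, each with two distinct items. It aims to label at least half of them while making errors of density at most $\gamma$. There are two kinds of round.

### 5.1 Coarse rounds

Here $A\subseteq[n]\times[m]\times P$ for a set $P$ of pivot items, and densities are relative to $nm|P|$. Let $\alpha$ be the density of $A$. If $\alpha m<1$, query all of $A$. Otherwise put $\beta=\alpha m/\Lambda^3$.

*Chunks.* Group the triples $(i,a,p)$ by $(i,p)$. Split each group into *chunks* of size $\lceil\alpha m\rceil$, with at most one smaller chunk per group. There are at most $2n|P|$ chunks, each of size at most $2\alpha m$.

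*Anchors.* Sample a $(\beta/\Lambda)$-net $R$, so that $|R|\le\lceil\Lambda^5/\alpha\rceil$. Each user sorts $R\cup P$ and uses a balanced search tree on its sorted copy of $R$. Thus $I_{ia}$ is the gap containing $X_{ia}$. The *anchor* of $(i,a)$ is $a$ itself if $a\in R$. Otherwise it is the item of $R$ at the lower end of $I_{ia}$, or at the upper end if there is no lower one.

For each chunk, run $\mathrm{Check}(1/(2\Lambda^3))$, where a list is the predicted search for a uniform item of the chunk. The result gives each triple $(i,a,p)$ in the chunk a *predicted anchor* $r$, with $r=a$ when $a\in R$. Its *tentative label* is the known value $y(i,r,p)$, or an arbitrary sign if $r=p$. Let $E$ be the unknown set of triples whose tentative labels are wrong.

*Suspects.* Fix some measurements, a guess $F$, and a chunk with user $i$ and pivot $p$. Consider functions $f(v)=\langle u,v-v_0\rangle$ with $u,v_0\in\mathcal Z$. For $r\in R$, write $f(r)$ for the value at the guessed vector of $r$. Say that $f$ *fits* a triple $(i,a,p)$ with predicted anchor $r$ if $r\ne p$ and
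$$|f(v)-f(r)|\le|f(r)|/(4d)\qquad\text{for all }v\in V_a^F.$$
Call $f$ a *candidate* if

1. $\operatorname{sgn}f(r)=y(i,r,p)$ and $\operatorname{sgn}(f(r)-f(r'))=y(i,r,r')$ for all $r,r'\in R$; and
2. $f$ fits all but at most $3\beta$ triples of the chunk.

Different candidates may fail on different triples. The next lemma gives one small exceptional set for all of them. It is the reason that a guess need not contain the vector of user $i$.

**LEMMA 4.** *For every guess and chunk, one can compute a set of at most $9\Lambda\beta$ "suspect" triples with the following property. For every other triple $(i,a,p)$ of the chunk, every candidate $f$ and every $v\in V_a^F$, the sign of $f(v)$ is the tentative label.*

**Proof.** If there is no candidate, take the empty set. Otherwise list the items of $R$ that user $i$ ranks above $p$ as $r_1,r_2,\dots$, starting with the farthest from $p$. By condition 1, $|f(r_j)|$ lies in $[1,M]$ and decreases with $j$, for every candidate $f$.

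For $j=1,2,\dots$, scan all candidates $f(v)=\langle u,v-v_0\rangle$. Select $f$ and the vector $u/|f(r_j)|$ whenever this vector is not covered by those already selected. By Lemma 1(a), there are at most $\Lambda$ selections. Do the same, separately, for the items below $p$. Also select one arbitrary candidate. The suspects are the triples that some selected candidate fails to fit. There are at most $(2\Lambda+1)3\beta\le9\Lambda\beta$ of them.

Take any other triple. Its predicted anchor is not $p$, so it is some $r_j$ in one of the two lists. For any candidate $f$,
$$\frac u{|f(r_j)|}=\sum_lc_l\frac{u^{(l)}}{|f_l(r_{j_l})|},\qquad j_l\le j,\qquad\sum_l|c_l|\le2d,$$
where $f_l$ is a selected candidate with linear part $u^{(l)}$. Each $f_l$ fits the triple, and $|f_l(r_{j_l})|\ge|f_l(r_j)|$. Hence, for $v\in V_a^F$,
$$\frac{|f(v)-f(r_j)|}{|f(r_j)|}\le\sum_l|c_l|\frac{|f_l(v)-f_l(r_j)|}{|f_l(r_j)|}\le\frac12.$$
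So $f(v)$ has the sign of $f(r_j)$, which is the tentative label. ∎

Let $S(F)$ be the union of the suspects over all chunks.

*Passes.* Put $h=\lceil\Lambda^8/\alpha\rceil$ and $h'=\Lambda^2(h+|R|)$. Start with $A'=\emptyset$ and make up to $\Lambda$ passes:

1. Query $\lceil2(h+h')\alpha/\gamma\rceil$ independent uniform triples of $A$. Keep those that turn out to lie in $E\setminus A'$. If fewer than $h+h'$ are kept, stop making passes.
2. For each of the first $h$ kept triples, measure every entry $(i,a)$ of its chunk with $a\notin R$.
3. Consider all guesses for $R$ and these at most $h$ users, using only this pass's measurements. Choose $F$ so that $S(F)$ contains as many as possible of the next $h'$ kept triples. Add $S(F)$ to $A'$.

Finally, commit the tentative labels on $A\setminus A'$.

### 5.2 Fine rounds

Here $A\subseteq[n]\times[m]^2$, and densities are relative to $nm^2$. Let $\alpha$ be the density of $A$ and put $\ell=\alpha m/(8\Lambda)$.

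1. Run $\mathrm{Check}(1/8)$ with the following rule. Build the trees of Lemma 3, draw $(i,a,b)$ uniformly from $A$, and list the predicted searches of $(i,a)$ and $(i,b)$. Keep the final $R$ and trees.
2. Let $\nu$ be the distribution of an entry obtained by drawing a triple of $A$ and then one of its two items. For each $a\notin R$ that occurs in $A$, draw $\Lambda^4$ independent users from $\nu(\cdot\mid a)$ and measure these entries.
3. Consider all guesses for $R$ and *all* users. A guess $F$ labels $(i,a,b)$ with a sign if $V_a^F$ and $V_b^F$ are nonempty and $\langle u_i^F,v-v'\rangle$ has that sign for all $v\in V_a^F$, $v'\in V_b^F$. Otherwise it abstains. Here $u_i^F$ is the guessed vector of user $i$.
4. Query $\lceil\Lambda(n+|R|+1)\alpha/\gamma\rceil$ independent uniform triples of $A$. Choose a guess that labels at least half of $A$ and makes no error on this sample. Commit its labels.

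### 5.3 The complete algorithm

**Algorithm 1.** Active collaborative permutation learning.

1. If $\tau m<1$, sort every user and stop. Otherwise sample a $\tau m$-net $P$, with $|P|\le2\Lambda/\tau$.
2. Starting from all triples $(i,a,p)$ with $p\in P$ and $a\ne p$, run coarse rounds until the undecided density is at most $\tau$.
3. Let $l_{ia}$ be the number of pivots labelled as below $a$ for user $i$. Let $w_{ia}$ be the number still undecided. Whenever $l_{ia}+w_{ia}<l_{ib}$, label $a$ as below $b$ for user $i$.
4. Run fine rounds on the triples not labelled in step 3, until their density is at most $\gamma$. Label the rest arbitrarily.
5. Output permutations with the fewest disagreements with the labels of steps 3 and 4.

## 6. THEORETICAL ANALYSIS

### 6.1 Label complexity of active learning

**THEOREM 5.** *For all $n,m,d,W$ and $\epsilon$,*
$$Q(\epsilon)\le\Lambda^{O(1)}\min\{nm,\ m+n/\sqrt\epsilon+1/\epsilon\},$$
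*where the exponent is an absolute constant.*

We first analyze the two kinds of round. Restarts and invalid results of Check are accounted for at the end.

**LEMMA 6.** *A coarse round uses $\Lambda^{O(1)}(m+n|P|+n/\alpha+1/\gamma)$ queries and labels at least half of $A$. Except with probability $O(\Lambda^{-3})$, its errors have density at most $\gamma$.*

**Proof.** If $\alpha m<1$, then $|A|<n|P|$ and the claim is immediate. Otherwise, sorting and checking cost $\Lambda^{O(1)}(n|P|+n/\alpha)$. A pass spends $O(\Lambda^{10}/\gamma)$ queries on sampling and at most $2\alpha mh\Lambda=O(\Lambda^9m)$ on measurements. By Lemma 4,
$$|A'|\le\Lambda\cdot2n|P|\cdot9\Lambda\beta=18|A|/\Lambda\le|A|/2.$$

It remains to bound $E\setminus A'$. Assume that $R$ is a net. Since the checks are valid, each chunk has at most $\beta$ wrongly predicted anchors. Fix a pass, and call a chunk *good* if at most $\beta$ of its entries are not tight.

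*The true guess catches all errors in good chunks.* Take a good chunk and put $f(v)=\langle u_i,v-v_p\rangle$. Under $F^*$, this function satisfies condition 1. Discard three kinds of triple:

- those with a wrongly predicted anchor;
- those whose entry is not tight;
- those with $a\notin R$ and $I_{ia}$ close to $X_{ip}$.

There are at most $\beta$ of each kind. For the third kind this follows from Lemma 2 and the net property.

Consider a remaining triple, with anchor $r$. If $a\in R$, then $f$ fits it trivially. Otherwise, (1) gives, for all $v\in V_a^{F^*}$,
$$|f(v)-f(r)|\le(2d+1)g_{ia}\le3d\,g_{ia},\qquad\text{while}\qquad|f(r)|>12d^2g_{ia}.$$
So $f$ fits this triple too, and $f$ is a candidate. Lemma 4, applied with $v=v_a$, shows that all wrong tentative labels in the chunk lie in $S(F^*)$.

*Most errors lie in good chunks.* Given their number, the kept triples are i.i.d. uniform on $E\setminus A'$. Consider the chunks of the first $h$, and the chunk of one further independent draw. For each $a\notin R$, form a sequence with one term per chunk. The term is $z_{ia}$ if the chunk belongs to user $i$ and contains $a$, and is zero otherwise.

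Apply Lemma 1(b) to these sequences and sum over $a$. The further chunk has at most $\Lambda m/h\le\beta/\Lambda^4$ non-tight entries in expectation. So it fails to be good with probability at most $\Lambda^{-4}$. By Markov's inequality, $S(F^*)$ contains at least $3/4$ of $E\setminus A'$, except with probability $4\Lambda^{-4}$.

*The selected guess is nearly as good.* There are at most $2^{\Lambda(h+|R|)}$ guesses, and their sets $S(F)$ do not depend on the next $h'$ triples. By Hoeffding's inequality, these triples estimate the fraction of $E\setminus A'$ in every $S(F)$ to within $1/8$, except with probability $e^{-\Lambda}$. The pass then at least halves $E\setminus A'$.

After $\Lambda$ such passes, $E\setminus A'$ is empty. If its density exceeds $\gamma$, a Chernoff bound shows that a pass stops in step 1 with probability at most $e^{-\Lambda}$. A union bound over the passes completes the proof. ∎

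**LEMMA 7.** *A fine round uses $\Lambda^{O(1)}(m+(n\alpha+1)/\gamma)$ queries. Except with probability $O(\Lambda^{-3})$, it labels at least half of $A$ and its errors have density at most $\gamma$.*

**Proof.** The query bound follows from $|R|\le8\Lambda^3/\alpha$. The true guess never errs, because $v_a\in V_a^{F^*}$. To show that it labels half of $A$, discard the following triples $(i,a,b)$.

- Those for which either predicted search contains a wrong answer. By validity, there are at most $|A|/8$.
- Those with a non-tight entry. By Lemma 1(b), their expected fraction is at most $2\Lambda^{-3}$. So there are at most $|A|/8$, except with probability $16\Lambda^{-3}$.
- Among the rest, those with $a\notin R$ and $I_{ia}$ close to $X_{ib}$, or with the same property after exchanging $a$ and $b$. For fixed $(i,b)$, at most $\Lambda$ leaves have intervals close to $X_{ib}$, by Lemma 2. Each receives at most $\ell$ correctly predicted searches. So there are at most $2nm\Lambda\ell=|A|/4$ such triples.

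Each remaining triple satisfies
$$|X_{ia}-X_{ib}|>12d^2\max(g_{ia},g_{ib})\ge2d(g_{ia}+g_{ib}).$$
By (1), $F^*$ labels it. Hence step 4 has a guess to choose.

There are at most $2^{\Lambda(n+|R|)}$ guesses. One whose errors have density above $\gamma$ survives step 4 with probability at most $e^{-\Lambda(n+|R|+1)}$. A union bound completes the proof. ∎

**Proof of Theorem 5.** Separate sorting costs $O(nm\log m)$. This proves the first bound in the minimum, and also the second when $\tau m<1$. So assume $\tau m\ge1$.

There are at most $\Lambda$ rounds of each kind and $O(\Lambda nm)$ attempts of Check. With probability $1-O(\Lambda^{-2})$, the set $P$ is a net, all checks are valid, and all rounds succeed. We work on this event. Off it, the algorithm may stop with an arbitrary output when it exceeds its budget or cannot continue.

Let $e_{ia}$ be the number of wrong pivot labels of $(i,a)$ after step 2. Then
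$$\sum_{i,a}e_{ia}\le\Lambda\gamma nm|P|\le2\Lambda^2\tau nm,\qquad\sum_{i,a}w_{ia}\le\tau nm|P|\le2\Lambda nm.$$
Let $j_{ia}$ be the true number of pivots below $a$. It satisfies
$$l_{ia}-e_{ia}\le j_{ia}\le l_{ia}+w_{ia}+e_{ia}.$$
For each user, at most $\tau m+1\le2\tau m$ items share a value of $j_{ia}$.

If step 3 wrongly puts $a$ below $b$, then $0\le j_{ia}-j_{ib}<e_{ia}+e_{ib}$. Charge this pair to the item with the larger $e$. An entry is charged for at most $4e_{ia}\cdot2\tau m$ pairs. So the number of wrong ordered triples is at most
$$16\tau m\sum_{i,a}e_{ia}\le32\Lambda^2\gamma\,nm^2.$$

If step 3 leaves a pair undecided, then $|j_{ia}-j_{ib}|\le w_{ia}+e_{ia}+w_{ib}+e_{ib}$. The same charging bounds the number of undecided triples by
$$O(\tau m)\sum_{i,a}(w_{ia}+e_{ia}+1)=O(\Lambda^2\tau)\,nm^2.$$

Thus $\alpha>\tau$ in every coarse round, and $\alpha=O(\Lambda^2\tau)$ in every fine round. By Lemmas 6 and 7, each round costs $\Lambda^{O(1)}(m+n/\tau+1/\gamma)$. All restarts together cost $\Lambda^{O(1)}(n+m)$. This gives the query bound.

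The final labels have error density at most $(32\Lambda^2+\Lambda+1)\gamma\le\epsilon/4$. Step 5 at most doubles the error, by the triangle inequality. Normalizing by $nm(m-1)$ instead of $nm^2$ at most doubles it again. ∎

**Remark.** Suppose that queries can be repeated and each answer is flipped independently with probability at most $1/2-\lambda$. Majority voting then gives the same bound with an extra factor $O(\Lambda/\lambda^2)$.

### 6.2 A matching lower bound

In this subsection and the next, $n$, $m$ and $1/\epsilon$ exceed a suitable absolute constant. We use random instances, so we may fix the learner's randomness.

**LEMMA 8.** *Let $X$ depend on independent uniform variables $s_1,\dots,s_G\in[k]$, with $k\ge16$. Suppose that:*

- *each comparison is determined by at most two of the bits $\mathbf 1[s_g=j]$;*
- *there are disjoint sets $D_{g,j}$, each holding at least a fraction $\omega$ of all comparisons, whose answers differ from fixed defaults exactly when $s_g=j$.*

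*Then a learner with $q\le Gk/32$ queries has MKTD at least $G\omega/4$ with probability at least $1/2$.*

**Proof.** Simulate the learner by $2q$ probes of the form "is $s_g=j$?". Afterwards, for each $g$, probe $(g,j)$ if $j$ is the unique value for which the output reverses more than half of the defaults in $D_{g,j}$. If no probe finds $s_g$, then the output has error at least $\omega/2$ on $\bigcup_jD_{g,j}$.

Fix all variables except $s_g$. The distinct values of $s_g$ probed before the first success follow a fixed list, say of length $t$. The success probability is $t/k$, and the expected number of probes of $s_g$ is at least $t/2$. So the expected number of variables found is at most $2(2q+G)/k\le G/4$. With probability at least $1/2$, at most $G/2$ are found. ∎

**THEOREM 9.** *If $d\ge3$ and $W\ge m^3$, then*
$$Q(\epsilon)=\Omega\big(\min\{nm,\ m+n/\sqrt\epsilon+1/\epsilon\}\big).$$
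*The bound $\Omega(\min\{nm,n/\sqrt\epsilon\})$ holds even if the item vectors are known.*

**Proof.** We give one construction for each term.

*Users.* Let $k=\lfloor\min\{m/2,1/(6\sqrt\epsilon)\}\rfloor$. Form $k$ blocks of $L=\lfloor m/k\rfloor$ items. User $i$ gives item $t$ of block $j$ the score
$$3k^2Lj+t\big(2(j-s_i)^2-1\big).$$
Leftover items get the scores $0,-1,-2,\dots$. Each row is a quadratic polynomial in $s_i$ with fixed coefficients, so the rank is at most 3 and the item vectors are fixed. The scores in a row are distinct integers of magnitude at most $m^3$.

User $i$ reverses block $s_i$ and otherwise follows a common order. Apply Lemma 8 with $G=n$ and $\omega=1/(8nk^2)$. Since $G\omega/4>\epsilon$, more than $nk/32$ queries are needed.

*The additive term.* Start from $X_{ia}=a$. Take $k_1$ disjoint groups of $\lfloor n/k_1\rfloor$ users. Take $k_2$ disjoint groups of $\lfloor m/(2k_2)\rfloor$ items from the lower half. Add $m$ to the scores in one uniformly chosen rectangle among these $k=k_1k_2$. The rank is at most 2.

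The chosen rectangle reverses its comparisons with the upper half. So Lemma 8 applies with $G=1$ and $\omega=\Omega(1/k)$. Choosing $k$ to be a small constant times $\min\{nm,1/\epsilon\}$ gives the bound $\Omega(\min\{nm,1/\epsilon\})$.

*Items.* Let all users share one uniformly random order. After $m/4$ queries, at least $m/2$ items are untouched, and their relative order is still uniform. With probability at least $1/2$, the learner errs on at least half of their pairs. This gives $\Omega(m)$.

The largest of the three bounds is within a constant factor of the claim. ∎

**Remark.** Letting $\epsilon\to0$ shows that exact recovery needs $\Omega(nm)$ queries. In the worst case, separate sorting is therefore optimal up to a logarithm.

### 6.3 The gap between active and non-adaptive sampling

**THEOREM 10.**

*(a) If $d\ge2$ and $W\ge3m$, then $Q_{\rm na}(\epsilon)=\tilde\Theta(\min\{nm^2,(n+m)/\epsilon\})$.*

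*(b) If $d\ge3$ and $W\ge(2nm)^{2m+2}$, then $Q(\epsilon)=\Omega(\min\{nm,(n+m)/\epsilon\})$.*

**Proof.** (a) For the upper bound, either query everything, or choose a configuration consistent with $O(\Lambda(n+m)/\epsilon)$ uniform samples. A union bound over $\mathcal Z^{n+m}$ justifies the second option.

For the lower bound, form $\lfloor m/(2L)\rfloor$ blocks of $2L$ items, where $1\le L\le m/2$. Block $j\ge1$ has base scores $3Lj+1,\dots,3Lj+2L$. Leftover items get $0,-1,-2,\dots$. Call the lower $L$ items of each block *movable*; there are at least $m/4$ of them. Add $2L\xi_i\zeta_a$ to the score of each movable item $a$ for user $i$, where $\xi_i,\zeta_a\in\{0,1\}$. The rank is at most 2.

Let one of $\xi,\zeta$ consist of $G$ fair coins, so that $G=n$ or $G\ge m/4$. Let the other be fixed, with $t$ ones. Each coin affects at most $2Lt$ comparisons. It alone decides $Lt$ of them, namely those against the non-movable items of the same block. Put $\omega=Lt/(n\binom m2)$. Choose $L$ and $t$ so that $G\omega/4>\epsilon$ and $\omega=O(\epsilon/G+1/(nm^2))$.

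Now relabel the users and items at random. A fixed query is affected by a given coin with probability at most $2\omega$. So with probability at least $7/8$, any fixed set of at most $1/(32\omega)$ queries misses at least half of the coins. Flipping all missed coins changes no answer. Hence the error is at least $G\omega/4$ with probability at least $7/16>1/3$. The two choices of $G$ give the claim.

(b) Put $X_{ia}=(4k^2)^aY_{ia}$, where the $Y_{ia}$ are nonzero integers of magnitude at most $2k^2$. For $a>b$ we then have $y(i,a,b)=\operatorname{sgn}Y_{ia}$. Let $Y_{ia}=1$ for $a\le m/2$. For $a>m/2$, use one of
$$Y_{ia}=2(j(a)-s_i)^2-1,\qquad Y_{ia}=2(j(i)-s_a)^2-1.$$
Here $j(\cdot)$ divides these items, or the users, into $k$ nearly equal classes. Both matrices have rank at most 3.

Using the comparisons against items $b\le m/2$, Lemma 8 applies with $G\omega=\Omega(1/k)$. In the first case, take $G=n$ and $k$ a small constant times $\min\{m,1/\epsilon\}$. In the second, take $G=\lceil m/2\rceil$ and $k$ a small constant times $\min\{n,1/\epsilon\}$. The two bounds give the claim. ∎

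**Remark.** For $\epsilon\ge1/m$, the gain from adaptivity ranges from $1/\sqrt\epsilon$, when $n\ge m$, to $1/\epsilon$, when $m\ge n/\sqrt\epsilon$, up to powers of $\Lambda$. Part (b) shows that $W$ cannot be removed from Theorem 5. With unbounded range, no learner beats the better of uniform sampling and separate sorting by more than a factor $O(d\log(nm))$.

## 7. LARGE SCALE SURVEYS

Algorithm 1 enumerates guesses and configurations. In a large population, a pilot sample of real users and items can replace this enumeration.

**THEOREM 11.** *There is an algorithm that achieves MKTD at most $\epsilon$ with probability $2/3$ on every $X\in\mathcal X(d,W)$, using*
$$\Lambda^{O(1)}(m+n/\sqrt\epsilon)+(\Lambda/\epsilon)^{O(d^2)}$$
*queries and time $(n+m)(\Lambda/\epsilon)^{O(d^2)}$. It represents its output by a prototype for each user and item, and a table of the prototypes' rankings.*

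We use two results of [10].

- **(K1)** The inner products of $x\in\mathbb R^k$ with $N$ fixed vectors have at most $(2eN)^k$ sign patterns (Lemma 2.1 there).
- **(K2)** Let $H\subset\mathbb Z^d$ consist of vectors of $\ell_1$-norm at most $B\ge2$, and let $u\in\mathbb R^d$. The signs and order of $\langle u,\cdot\rangle$ on a uniform subset of suitable size $O(d\log B)$ determine, in expectation, the signs on at least half of $H$ (Theorem 1.6 and Lemma 4.2 there).

**Proof.** *Items.* Sample a $\gamma m$-net $R$, with $|R|\le2\Lambda/\gamma$. If $\gamma m<1$, every item is its own prototype and we go on to the users. Otherwise draw a panel $J$ of $\lceil\Lambda/\gamma^2\rceil$ independent uniform users, each of whom sorts $R$.

The *type* of item $a$ is $(y(i,a,r))_{i\in J,r\in R}$. By (K1), there are at most $T=(2e|J||R|)^{d+1}$ types. Take as prototypes the items of $R$ and $\lceil T/\gamma\rceil$ uniform items, and query their types. Since $x(1-x)^N\le1/N$ on $[0,1]$, the expected fraction of items whose type is not represented is at most $\gamma$.

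For a prototype, put $a^*=a$. For any other item $a$, maintain the list $\mathcal L$ of prototypes consistent with its measurements. Let $w_i$ be the number of $r\in R$ for which $y(i,\cdot,r)$ is not constant on $\mathcal L$. Repeat the following $\Lambda$ times, stopping if all $w_i$ vanish: draw $2\Lambda$ panel users with probabilities proportional to $w_i$, and measure $a$ for them. Let $a^*$ be any survivor, or an arbitrary prototype if none survives.

Let $c_{ia}$ be the number of $r\in R$ such that $I_{ia}$ is close to $X_{ir}$. If $(i,a)$ is tight, then $w_i\le c_{ia}$ by (1). By Lemma 1(b), one repetition gives
$$\mathbb E\sum_{i\in J}w_i^{\rm new}\le\tfrac12\sum_{i\in J}w_i+\sum_{i\in J}c_{ia}.$$
Lemma 2 gives $\sum_ac_{ia}\le|R|\Lambda\gamma m\le2\Lambda^2m$. So the final value of $w_i$, averaged over panel users and items, has expectation $O(\Lambda^2)$.

If the type of $a$ is represented, its representative survives. The net property then gives
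$$\Delta_{ia}:=|\pi_i(a)-\pi_i(a^*)|/m\le2\gamma(w_i+1)\qquad(i\in J).$$
By Hoeffding's inequality and a union bound over item pairs, the panel mean of each $|\pi_i(a)-\pi_i(b)|/m$ is within $\gamma$ of its population mean, except with probability $2m^2e^{-2\Lambda}$. Hence the population mean of $\Delta_{ia}$ has expectation $O(\Lambda^2\gamma)$.

If $y(i,a,b)\ne y(i,a^*,b^*)$, then $|\pi_i(a)-\pi_i(b)|\le m(\Delta_{ia}+\Delta_{ib})$. So replacing items by their prototypes changes an expected fraction $O(\Lambda^2\gamma)$ of the comparisons.

*Users.* The type of a user is its order on the prototype items. By (K1), there are at most $T'=(\Lambda/\epsilon)^{O(d^2)}$ types. Draw $\lceil T'/\gamma\rceil$ uniform prototype users, each of whom sorts the prototype items. The expected fraction of users whose type is not represented is at most $\gamma$.

Let $\mu$ be the distribution of $a^*$ for uniform $a$. Draw $\lceil\Lambda/\tau\rceil$ pivots from $\mu$. Except with probability $nme^{-\Lambda}$, every open gap between pivots has $\mu$-mass at most $\tau$, for every user.

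For user $i$, maintain the list $\mathcal L$ of prototype users consistent with its answers. For each pivot $p$, repeat the following $\Lambda$ times. Among the prototype items $x$ for which $y(\cdot,x,p)$ is not constant on $\mathcal L$, choose $\Lambda$ at random, or all if there are fewer. Ask user $i$ to sort them together with $p$. By (K2), applied to the vectors $v_x-v_p$, each repetition at least halves the expected number of such items. So, except with probability $m^22^{-\Lambda}$, the list ends up unanimous on all pivot comparisons.

Suppose that the type of $i$ is represented. Any pair on which $\mathcal L$ still disagrees lies within one gap, so these pairs have $\mu\times\mu$-mass at most $\tau$. If their mass is positive, query $\lceil\Lambda/\tau\rceil$ of them, drawn from $\mu\times\mu$ conditioned on this set. A member of $\mathcal L$ that disagrees with $i$ on mass above $\gamma=\tau^2$ survives with probability at most $e^{-\Lambda}$. There are at most $n$ distinct members. Let $i^*$ be any survivor, or an arbitrary prototype if none survives.

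For user $i$, order the items by $\pi_{i^*}(a^*)$, breaking ties by index. The expected MKTD is $O(\Lambda^2\gamma)=O(\epsilon/\Lambda)$, and Markov's inequality gives the accuracy claim.

Outside the pilot samples, each item costs $\Lambda^{O(1)}$ queries and each user costs $\Lambda^{O(1)}/\tau$. All computation consists of sampling, sorting, and scanning the pilot tables. This gives the stated bounds. ∎

**Remark.** When $n+m\ge(\Lambda/\epsilon)^{Cd^2}$ for a suitable constant $C$, this algorithm runs in time polynomial in $n+m$ and matches Theorem 9 up to powers of $\Lambda$.

## 8. CONCLUSION

We determined the worst-case label complexity of collaborative permutation learning, up to factors polynomial in the rank and in logarithms of the other parameters. With adaptive queries, an item costs almost nothing and a user costs about $1/\sqrt\epsilon$ comparisons. Without them, both cost about $1/\epsilon$. The upper bounds need no incoherence, conditioning or randomness of the factors.

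Three questions remain: (i) whether the optimal rate is attainable in polynomial time for all $\epsilon$; (ii) the correct powers of $d$ and $\log W$, which we have not optimized; and (iii) the rate when wrong answers persist under repetition.
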